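# Optimal Regret–Communication Trade-offs for Decentralized Bandit Convex Optimization with Compressed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized online convex optimization (D-OCO), $n$ learners on a network minimize the sum of their losses over $T$ rounds. With compressed messages and bandit feedback, the best known regret is about $nT^{3/4}$ for convex functions and $nT^{2/3}$ for strongly convex functions. We give an algorithm for every budget of $C$ communication rounds, together with nearly matching lower bounds. Let $\tau=\omega^{-1}\rho^{-1/2}$, where $\omega$ is the compression ratio and $\rho$ is the spectral gap.

For strongly convex functions in a fixed dimension, the minimax regret is $\min\{nT,\sqrt{nT}+n\tau+n\tau^2T/C^2\}$ up to logarithmic factors. Over long horizons, $\tau(nT)^{1/4}$ compressed communication rounds are therefore as good as unlimited communication. For convex functions, the regret of our algorithm is $\tilde O(n\sqrt{\tau T}+n\tau T/C)$. Both rates beat the known lower bounds for fixed communication schedules. The learners communicate at random times, and use these messages to earn back the loss caused by infrequent updates.

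## 1 Introduction

This paper studies how much communication D-OCO needs when messages are compressed and only loss values are observed. There are $n$ learners at the nodes of a network. In round $t$, learner $i$ plays a point $x_i(t)$ in a convex set $\mathcal K\subseteq\mathbb R^d$ and gets feedback on a local convex loss $f_{t,i}$. Its performance is measured on the global losses $f_t=\sum_{j=1}^nf_{t,j}$ by
$$R_{T,i}=\sum_{t=1}^Tf_t(x_i(t))-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
A learner can send at most one compressed vector per round to its neighbors. Throughout, $\tau=\omega^{-1}\rho^{-1/2}$, and $\tilde O(\cdot)$ hides polylogarithmic factors in $n$, $d$ and $T$.

With full information and communication in every round, Yang et al. (2026b) obtain regret $\tilde O(n\sqrt{\tau T})$ for convex functions and $\tilde O(n\tau)$ for strongly convex functions. With bandit feedback, the best results are those of Zhou et al. (2026), listed in Table 1. Their dependence on $T$ meets the $\Omega(nT/\sqrt C)$ and $\Omega(nT/C)$ lower bounds of Wan et al. (2022, 2025) for $C$ communication rounds. This suggests that smaller regret requires more communication.

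**Table 1.** Results with compressed communication, for fixed $d$ and large $T$. Abbreviations: convex → cvx, strongly convex → scvx.

| Setting | Reference | Regret bound | Communication rounds |
|---|---|---|---|
| cvx, bandit | Zhou et al. (2026) | $O(nT^{3/4})$ | $\tilde O(\omega^{-1}\rho^{-2}\sqrt T)$ |
| | Corollary 3.9 | $\tilde O(n\sqrt{\tau T})$ | $\sqrt{\tau T}$ |
| scvx, bandit | Zhou et al. (2026) | $\tilde O(nT^{2/3})$ | $\tilde O(\omega^{-1}\rho^{-2}T^{1/3})$ |
| | Corollary 3.10 | $\tilde O(\sqrt{nT}+n\tau)$ | $\tau(nT)^{1/4}$ |
| scvx, full information | Yang et al. (2026b) | $\tilde O(n\tau)$ | $T$ |
| | Corollary 3.11 | $\tilde O(n\tau)$ | $\sqrt{\tau T}$ |

However, those lower bounds fix the communication times before the losses are chosen. We show that one shared random integer changes the trade-off. Under the assumptions of Zhou et al. (2026), and for fixed $d$, our bandit algorithm has expected regret
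$$\tilde O\Big(n\sqrt{\tau T}+\frac{n\tau T}{C}\Big)\qquad\text{and}\qquad\tilde O\Big(\sqrt{nT}+n\tau+\frac{n\tau^2T}{C^2}\Big)$$
for convex and strongly convex functions, respectively. The term $\sqrt{nT}$ depends on neither the network nor the compressor. It is the rate of a single learner that makes all $nT$ observations.

We also prove that each of these five terms is necessary, even for algorithms that choose their communication times from the data. For the term $n\sqrt{\tau T}$, our lower bound needs $\omega=1$ or a network of at least logarithmic diameter. The other four need no such condition.

## 2 Related work

### 2.1 The standard D-OCO

The first algorithms combine gossip with online gradient descent (Yan et al., 2013) or with follow-the-regularized-leader (FTRL) (Hosseini et al., 2013). Wan et al. (2022) save communication by updating once per block of rounds. Wan et al. (2025) add accelerated gossip and obtain nearly optimal regret. Qiu et al. (2026) prove $\sqrt T$ regret for decentralized multi-armed and linear bandits.

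### 2.2 Compressed communication

Tu et al. (2022) and Cao and Başar (2023) bring Choco-Gossip (Koloskova et al., 2019) to D-OCO. Yang et al. (2026a) improve their bounds, and derive lower bounds from a compressor that erases messages. Zhou et al. (2026) design FTRL-type algorithms, including the bandit algorithm in Table 1. Yang et al. (2026b) accelerate compressed gossip by placing the repeated compressor of Huang et al. (2022) inside a Chebyshev recursion. Our summation routine uses the same idea.

### 2.3 Bandit feedback and infrequent updates

For a single learner that updates in every round, $\sqrt T$ regret with bandit feedback is known (Hazan and Li, 2016; Bubeck et al., 2017). The rate $d^{3/2}\sqrt T$ is due to Bakhtiari et al. (2026), and we claim no improvement on it. Our base learner follows the Gaussian online Newton method of Lattimore and György (2023) and Fokkema et al. (2024). Restarting when regret becomes negative also comes from this line of work. We analyze the base learner in full because we need a version for long blocks.

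For batched multi-armed bandits with $C$ batches, Esfandiari et al. (2021) prove an $\Omega(T/\sqrt C)$ lower bound for predetermined batches and $\Omega(T/C)$ in general. Qiao and Wu (2026) treat batches chosen by the adversary.

The rates $T/C$ and $T/C^2$ also appear in online learning with $C$ switches (Altschuler and Talwar, 2018; Sherman and Koren, 2021). There the learner sees every loss immediately and uses it to decide when to switch, which our learners cannot do. Moreover, bandits with switching costs suffer regret of order $T^{2/3}$ (Dekel et al., 2014).

## 3 Main results

We state the assumptions, then the algorithm and its guarantees, and finally the lower bounds. All proofs are in the appendix.

### 3.1 Assumptions

In each round, a learner first plays. It then observes $f_{t,i}(x_i(t))$ in the bandit setting, or $f_{t,i}$ in the full-information setting. Finally, it may submit a vector $v$, in which case it and its neighbors receive $Q(v)$. A silent learner is heard as the zero vector. A *communication round* is a round in which some learner submits a vector. Norms are Euclidean for vectors and spectral for matrices, and $\mathcal B^d$ is the unit ball.

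**Assumption 3.1.** The gossip matrix $A$ is symmetric, positive semidefinite, doubly stochastic and supported on the network, with $\rho=1-\lambda_2(A)>0$.

**Assumption 3.2.** The compressor uses fresh randomness in each round, and $\mathbb E\|Q(v)-v\|^2\le(1-\omega)\|v\|^2$ for all $v\in\mathbb R^d$.

**Assumption 3.3.** The set $\mathcal K$ is closed and convex, and $r\mathcal B^d\subseteq\mathcal K\subseteq R\mathcal B^d$.

**Assumption 3.4.** Each $f_{t,i}$ is $G$-Lipschitz and $\alpha$-strongly convex on $\mathcal K$, where $\alpha\ge0$.

**Assumption 3.5.** The losses are fixed before the game, and $|f_{t,i}|\le M$ on $\mathcal K$.

**Remark.** These are the bandit assumptions of Zhou et al. (2026). Our learners also share a uniformly random integer $U$ of $\lceil\log_2T\rceil$ bits. One extra use of Lemma 3.7 suffices to distribute it.

### 3.2 Algorithm for bandit setting

Consider FTRL with learning rate $\eta$, updated once per block. A block with gradients $g_1,g_2,\dots$ costs about
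$$\eta\Big\|\sum_sg_s\Big\|^2=\eta\sum_s\|g_s\|^2+2\eta\sum_s\Big\langle\sum_{s'<s}g_{s'},\,g_s\Big\rangle .$$
The cross terms cause the $T/\sqrt C$ rate. For linear losses, shifting the decision at step $s$ by $-2\eta\sum_{s'<s}g_{s'}$ cancels them.

The shift only has to be correct in expectation. As in unbiased multilevel estimation (Rhee and Glynn, 2015), we sample one dyadic interval at each scale, which needs logarithmically many network sums per block. For nonlinear losses, a noisy shift has its own cost. We therefore tilt the *density* of the decision, in which the expected loss is linear.

We need two tools. The first is a version of the extension in Fokkema et al. (2024). Let $\gamma(x)=\min\{\theta\ge1:x/\theta\in\mathcal K\}$ and $\Gamma=3(M+GR)R/r$.

**Lemma 3.6.** For each loss $f$, the function
$$\tilde f(x)=\gamma(x)f(x/\gamma(x))+(M+GR)(\gamma(x)-1)$$
is convex and $(\Gamma/R)$-Lipschitz on $\mathbb R^d$. It equals $f$ on $\mathcal K$, and $\tilde f(x)\ge f(x/\gamma(x))$ everywhere.

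Thus playing $x/\gamma(x)$ reveals $\tilde f_{t,i}(x)$. In the algorithm and in Theorem 3.8, we divide points by $R$ and losses by $\Gamma$. Then $\mathcal K\subseteq\mathcal B^d$, and each $\tilde f_{t,i}$ is $1$-Lipschitz and bounded by $1$ on $\mathcal K$. The parameter $\alpha$ becomes $\alpha R^2/\Gamma$, which is at most $1$ because Assumptions 3.3 and 3.4 force $\alpha\le G/r$.

For a large universal constant $c_0$, set
$$\Lambda=\lceil c_0\ln(2ndT)\rceil,\qquad b=d^2\Lambda^6,\qquad\lambda=1/(d\Lambda^4).$$

**Lemma 3.7.** There is a routine with $K=O(\tau\Lambda^2)$ communication rounds that has the following property whenever $K\le T$. If each learner holds a vector in $\mathbb Z^d$ of norm at most $e^\Lambda$, then all learners obtain the exact sum with probability at least $1-e^{-\Lambda}$.

We call one use of this routine a *summation*.

**Records.** During a block, the learners share a center $\mu\in\mathcal K$ and a matrix $S\succ0$. In round $t$, learner $i$ draws a fair coin $\chi\in\{0,1\}$ and $\xi\sim\mathcal N(0,I)$. Its *record* is the pair
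$$Y\xi,\qquad Y(\xi\xi^\top-I),\qquad\text{where }Y=2\chi\,\tilde f_{t,i}(\mu+S\xi).\tag{1}$$
Each entry is rounded to an adjacent integer, independently and without bias.

Let $m$ be the number of records made in the network per round, so $m=n$ here. For a set $\mathcal I$ of rounds, $\hat g(\mathcal I)$ is $1/m$ times the sum of all vector records made in $\mathcal I$. For a whole block $k$, we denote this by $\hat g_k$. We define $\hat H_k$ in the same way from the matrix records, and symmetrize it.

**Base learner.** It works in epochs, and numbers its blocks from $1$ in each epoch. Given an anchor $o\in\mathcal K$ and a regularization parameter $h$, let $y_j(x)=S_j^{-1}(x-\mu_j)$ and
$$\hat\Psi_k(x)=\frac h2\|x-o\|^2+\frac\lambda8\sum_{j\le k}y_j(x)^\top\hat H_jy_j(x),\qquad\hat\Phi_k(x)=\hat\Psi_k(x)+\sum_{j\le k}\langle\hat g_j,y_j(x)\rangle .$$

> **Algorithm 1** (base learner). **Input:** $h$, $o$ and a target regret $\mathcal E$. Set $W=\mathcal E$.
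> 1. Start an epoch with $\beta=b/W$, $\mu_1=o$, $P_1=hI$ and $k=1$.
> 2. Output $(\mu_k,S_k,\beta)$, where $S_k=(\beta P_k)^{-1/2}$. Receive $\hat g_k$ and $\hat H_k$.
> 3. Set $P_{k+1}=\nabla^2\hat\Psi_k$. If $\frac h2I\preceq P_{k+1}\preceq6T^2I$, set $\mu_{k+1}=\arg\min_{\mathcal K}\hat\Phi_k$.
> 4. If that test fails or $\hat\Psi_k(\mu_{k+1})>W$, set $W\leftarrow\min\{2W,16h\}$ and go to step 1. Otherwise increase $k$ and go to step 2.

**Tilts.** A *phase* of $T'$ rounds is cut into blocks of $L$ rounds, the last of which may be truncated. The sizes are
$$L^*=\frac{\sqrt{h\mathcal E}}{d\Lambda^5},\qquad\ell=\Big\lfloor\min\Big\{\frac{h\mathcal E}{T'},\frac{L^*}2\Big\}\Big\rfloor,\qquad L=2^{J+1}\ell,$$
where $J\ge0$ is the largest integer with $L\le L^*$.

A block consists of $2^{J+1}$ *slots* of $\ell$ rounds. The slots belong alternately to two *lanes*, and are numbered $0,\dots,2^J-1$ in each lane. For a lane and $j\in[J]$, take the dyadic interval of $2^j$ slots that contains $U\bmod2^J$. Let $\mathcal I_j^-$ and $\mathcal I_j^+$ be its first and second halves. The tilt of slot $s$ in that lane is
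$$v_s=-32\beta\sum_{j:\,s\in\mathcal I_j^+}2^{J-j}\,\hat g(\mathcal I_j^-).\tag{2}$$

We call the resulting method compressed decentralized follow-the-tilted-leader (CD-FTTL). Below, $\operatorname{clip}$ is the projection onto $[-1,1]$.

> **Algorithm 2** (one phase of CD-FTTL). **Input:** $T'$, $h$, $o$, $\mathcal E$.
> 1. Run two copies of Algorithm 1, one for odd blocks and one for even blocks. Each block uses the current output $(\mu,S,\beta)$ of its copy.
> 2. In each round of slot $s$, every learner draws $(\chi,\xi)$.
>    - If $\chi=1$, it sets $\xi'=\xi$.
>    - If $\chi=0$, it sets $\xi'=\xi$ with probability $(1+\operatorname{clip}\langle v_s,\xi\rangle)/2$, and $\xi'=-\xi$ otherwise.
>    - It plays $X/\gamma(X)$ with $X=\mu+S\xi'$, and makes the record (1).
> 3. Compute each $\hat g(\mathcal I_j^-)$ by one summation, in odd-numbered rounds of the slot that immediately follows $\mathcal I_j^-$. That slot belongs to the other lane.
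> 4. Compute $\hat g_k$ and $\hat H_k$ by $d+1$ summations in even-numbered rounds of the next block, and pass them to the copy that served block $k$.

**Remark.** The communication times depend only on $U$ and the parameters. The two copies and the two lanes hide the duration of a summation, as in the delay reduction of Weinberger and Ordentlich (2002). Feedback from tilted plays is discarded, since $Y=0$ when $\chi=0$. This keeps the base learner independent of $U$.

We first give a general guarantee for one phase. Let $\mu(t)$ be the center used in round $t$.

**Theorem 3.8.** Let Assumptions 3.1–3.5 hold, and let $o\in\mathcal K$ be determined by records made before the phase. Suppose that $T'\le T$ and
$$d^{3/2}\Lambda^6\sqrt{T/m}\le\mathcal E,\qquad8d^2\Lambda^5K\le\mathcal E\le h\le T,\qquad2KT'\le h\mathcal E.\tag{3}$$
Then Algorithm 2 uses at most $(1+2d\Lambda^5T'/\sqrt{h\mathcal E})\,d\Lambda K$ communication rounds. If it is run with exact summations, then for every $i\in[n]$ and fixed $u\in\mathcal K$,
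$$\frac1n\mathbb E\sum_t\big(f_t(x_i(t))-f_t(u)\big)\le17\mathcal E+\mathbb E\Big[\Lambda h\|u-o\|^2-\frac\alpha4\sum_t\|u-\mu(t)\|^2\Big],$$
where the sums range over the phase.

For convex functions we run one phase. For strongly convex functions we run phases of doubling length, each anchored at the average center of the previous phase, in the style of Hazan and Kale (2014). Appendix H gives the parameters. The next two results are in the original units.

**Corollary 3.9.** Under Assumptions 3.1–3.5 with $\alpha=0$, for every $C\in[T]$, CD-FTTL uses at most $C$ communication rounds and ensures, for every $i$,
$$\mathbb E[R_{T,i}]=\tilde O\Big(\Gamma\Big(d^{3/2}\sqrt{nT}+n\sqrt{\tau T}+\frac{nd^2\tau T}C\Big)\Big).$$

**Corollary 3.10.** Under Assumptions 3.1–3.5 with $\alpha>0$, for every $C\in[T]$, CD-FTTL uses at most $C$ communication rounds and ensures, for every $i$,
$$\mathbb E[R_{T,i}]=\tilde O\Big(\Gamma d^{3/2}\sqrt{nT}+\frac{n\Gamma^2}{\alpha R^2}\Big(d^2\tau+\frac{d^4\tau^2T}{C^2}\Big)\Big).$$

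**Remark.** Table 1 uses these bounds to reduce the regret. They can also be used purely to save communication. For large $T$, regret $\tilde O(nT^{3/4})$ for convex functions needs $\tau T^{1/4}$ rounds. Regret $\tilde O(nT^{2/3})$ for strongly convex functions needs $\tau T^{1/6}$ rounds. Both exponents of $T$ are half of those in Zhou et al. (2026).

### 3.3 Algorithm for full-information setting

A learner that sees $f_{t,i}$ can make further independent records without playing them. We let it make $d^3T$ records per round, so that $m=nd^3T$.

**Corollary 3.11.** With full information, Corollaries 3.9 and 3.10 hold without the term $\Gamma d^{3/2}\sqrt{nT}$.

### 3.4 Lower bounds

The *erasure compressor* tosses one coin in each round, after vectors are submitted. It acts as the identity with probability $\omega$ and outputs zero otherwise. It satisfies Assumption 3.2.

**Theorem 3.12.** Take any connected network with $n\ge2$ nodes and diameter $D$, the erasure compressor, $\mathcal K=R\mathcal B^d$ and $M=2GR$. Let $\tau_0=D/\omega$ and $\kappa=\max\{1,C/\tau_0\}$. Consider any algorithm that uses at most $C$ communication rounds in expectation on every input. It may use shared randomness and data-dependent communication times. For each bound below, some loss sequence forces $\max_i\mathbb E[R_{T,i}]$ to be at least that large.

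(a) For convex losses and full information, $\Omega\big(nGR\,T\sqrt{\min\{d,\kappa\}}/\kappa\big)$. If $\omega=1$ or $D\ge\log_2(4T)$, also $\Omega\big(nGR\min\{T,\sqrt{\tau_0T}\}\big)$.

(b) For $\alpha=G/(2R)$ and full information, $\Omega\big(\frac{nG^2}\alpha(\min\{T,\tau_0\}+T\min\{d,\kappa\}/\kappa^2)\big)$.

(c) For $\alpha=G/(2R)$ and bandit feedback, $\Omega\big(\frac{G^2}\alpha\sqrt{nT}\big)$.

**Remark.** On a path with Laplacian $\mathcal L$ and $A=I-\mathcal L/4$, we have $\rho=\sin^2(\pi/2n)$ and $\tau_0=\Theta(\tau)$. Also $\Gamma=9GR$ here. Theorem 3.12 therefore matches each term of Corollaries 3.9–3.11, up to logarithms and powers of $d$, subject to the condition in (a).

Some power of $d$ is unavoidable. For $d\ge\kappa$, the lower bounds return to the fixed-schedule rates $nT/\sqrt\kappa$ and $nT/\kappa$.

## 4 Conclusion and future work

Against an oblivious adversary, a budget of $C$ communication rounds costs $n\tau T/C$ for convex functions and $n\tau^2T/C^2$ for strongly convex functions. These rates hold with bandit feedback and any contractive compressor.

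Several questions remain. In these two terms, our upper bounds contain $d^2$ and $d^4$, while the lower bounds contain $\sqrt d$ and $d$. The guarantees hold in expectation, and high-probability versions would need further ideas. Finally, the logarithmic factors are large, so the contribution is theoretical and we report no experiments.

## A Proof of Theorem 3.8

In the appendix, constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal and do not depend on $c_0$. A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $(ndT\Lambda)^{O(1)}e^{-\Omega(\Lambda)}$. For large $c_0$, every such quantity below is less than $(ndT\Lambda)^{-10}$.

**Communication.** By (3), $L^*\ge8dK$ and $\ell\ge2K$. Also $L>L^*/2\ge2(d+1)K$. Dyadic intervals of different lengths have different midpoints, so step 3 of Algorithm 2 places at most one summation in each slot. All summations therefore finish in time. There are at most $1+2T'/L^*$ blocks, each with at most $2J+d+1\le d\Lambda$ summations. This gives the stated count.

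**Notation.** With exact summations, the states of both copies are functions of the records, and the records do not involve the tilts. Hence *the records and states are jointly independent of $U$*.

Let $\tilde f_t=\frac1n\sum_j\tilde f_{t,j}$. Suppose block $k$ has $L_k$ rounds and parameters $(\mu_k,S_k,\beta_k)$. Let $F_k$ be the sum of $\tilde f_t$ over the block, and define
$$\phi_k(y)=\mathbb E_\xi F_k(\mu_k+S_k(y+\xi)),\qquad g_k=\nabla\phi_k(0),\qquad H_k=\nabla^2\phi_k(0)\succeq0.$$
For a set $\mathcal I$ of $|\mathcal I|$ rounds in the block, let $g(\mathcal I)=\sum_{t\in\mathcal I}\mathbb E_\xi[\tilde f_t(\mu_k+S_k\xi)\xi]$. Given the records of earlier blocks, $\hat g_k$, $\hat H_k$ and $\hat g(\mathcal I)$ have means $g_k$, $H_k$ and $g(\mathcal I)$.

Step 3 of Algorithm 1 and the bounds $1\le\mathcal E\le W\le16h$ always give
$$\|S_k\|^2\le\frac2{\beta_kh}\le\frac{32}b,\qquad\|S_k^{-1}\|^2\le6bT^2,\qquad\beta_kL\|S_k\|\le\frac2{\Lambda^2}.\tag{4}$$
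Gaussian integration by parts gives $g(\mathcal I)=\sum_{t\in\mathcal I}\mathbb E[S_k\nabla\tilde f_t]$ and $H_k=\mathbb E[S_k\nabla F_k\,\xi^\top]$, with gradients taken at $\mu_k+S_k\xi$. Thus
$$\|g(\mathcal I)\|\le|\mathcal I|\,\|S_k\|,\qquad\|H_k\|\le L_k\|S_k\|,\qquad\|S_k^{-1}H_kS_k^{-1}\|\le L_k\|S_k^{-1}\|.\tag{5}$$

**Regret.** We use three lemmas. Let $B=11\sqrt b$ and $\nu=\Lambda\sqrt{dT/m}$.

**Lemma A.1.** Except with negligible probability, the following statements hold.

(i) Every record has Frobenius norm $O(d\Lambda)$.

(ii) $\|\hat g(\mathcal I)-g(\mathcal I)\|\le\Lambda^2\sqrt{d|\mathcal I|/m}$ whenever $\mathcal I$ is a block or a dyadic interval of a lane.

(iii) Take any consecutive blocks of one copy, any $x\in\mathbb R^d$ and any $\theta\in\{0,1\}$. If $z_j=S_j^{-1}(x-\theta\mu_j)$ has norm at most $B$ for all these blocks, then
$$\Big|\sum_j\langle\hat g_j-g_j,z_j\rangle\Big|\le\nu B,\qquad\Big|\sum_jz_j^\top(\hat H_j-H_j)z_j\Big|\le\nu B^2.$$

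**Lemma A.2.** For every block $k$ and learner $i$,
$$\frac1n\mathbb E\sum_{t\in\text{block }k}f_t(x_i(t))\le\mathbb E\big[\phi_k(0)-4\beta_k\|g_k\|^2\big]+\frac{16L_k\ell}h+\mathrm{negl}.$$

**Lemma A.3.** Define
$$r_k(u)=\phi_k(0)-4\beta_k\|g_k\|^2-F_k(u)+\frac{\alpha L_k}4\|u-\mu_k\|^2.$$
On the event of Lemma A.1, for every $u\in\mathcal K$, the sum of $r_k(u)$ over the blocks of one copy is at most $\mathcal E/8+\frac12\Lambda h\|u-o\|^2$.

Sum Lemma A.2 over the blocks, and use $16T'\ell/h\le16\mathcal E$. Then apply Lemma A.3 to both copies. Since $r_k(u)\le O(L_k)$ always holds, the exceptional event contributes a negligible amount. This proves the theorem. ∎

## B Proof of Theorem 3.12

Rescale so that $R=1$ and $G=4$. Then $M=8$ and $\alpha\in\{0,2\}$.

**The instance for (a) and (b).** Let $\Delta=\lceil D/2\rceil$. Every node is at distance at least $\Delta$ from one of the two endpoints of a diameter. Hence some learner $i$ has at least $n/2$ *far* learners, meaning learners at distance at least $\Delta$.

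Choose positive integers $d'\le d$, $N$ and $L$ with $d'NL\le T$, and a number $0<a\le1/\sqrt{d'}$. The game begins with $d'N$ segments of $L$ rounds. Segment $k$ has an independent uniform sign $\sigma_k$ and a coordinate $c(k)\in[d']$. Each coordinate is used $N$ times.

In segment $k$, every learner has the loss $\frac\alpha2\|x\|^2$, and each far learner has the additional loss
$$\sigma_kx_{c(k)}+(|x_{c(k)}|-a)_+\ \ge\ \sigma_k\,a\operatorname{clip}(x_{c(k)}/a).$$
Define $u_c=-a\operatorname{sign}\sum_{k:c(k)=c}\sigma_k$ for $c\le d'$, and $u_c=0$ otherwise. After the last segment, all losses equal $\frac\alpha2\|x-u\|^2$. Assumptions 3.4 and 3.5 hold.

Couple two runs that differ only in $\sigma_k$. Let $p_k$ be the probability that the decisions of learner $i$ differ at some round of segment $k$. In each round of that segment, the right side above has mean at least $-ap_k$ at the decision of learner $i$.

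By Khintchine's inequality, a sum of $N$ signs has mean absolute value at least $\sqrt N/2$. Suppose that
$$\sum_kp_k\le d'\sqrt N/4.\tag{6}$$
Comparing with $u$ then gives
$$\mathbb E[R_{T,i}]\ge\frac n8aLd'\sqrt N-\frac\alpha2na^2d'^2NL.$$
Take $a=1/\sqrt{d'}$ if $\alpha=0$, and $a=1/(16d'\sqrt N)$ if $\alpha=2$. We obtain
$$\mathbb E[R_{T,i}]\ge\frac{nL\sqrt{d'N}}8\quad(\alpha=0),\qquad\mathbb E[R_{T,i}]\ge\frac{nL}{256}\quad(\alpha=2).\tag{7}$$

**Bounding $p_k$.** The two runs agree before segment $k$. Call a learner *affected* if it is far, or if it has received different messages in the two runs. Unaffected learners behave identically in both runs.

The distance from $i$ to the affected set starts at $\Delta$ or more, and falls by at most one per round. It can fall only if one of the runs communicates and the coin of that round succeeds. Let $C_k$ be the number of communication rounds in segment $k$. The coin is independent of the decision to communicate, so the expected number of such rounds is at most $2\omega\mathbb E[C_k]$. Markov's inequality and a union bound give, respectively,
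$$\sum_kp_k\le\frac{2\omega C}\Delta\le4\kappa,\qquad p_k\le\binom{L-1}\Delta\omega^\Delta.\tag{8}$$
On a path, only the nearest affected learner matters, so (8) also holds there when learners have independent coins.

**The terms with $\kappa$.** Take $d'=\min\{d,\lceil\kappa\rceil\}$ and $N=\lceil(16\kappa/d')^2\rceil$. Then (6) holds, and $d'N=\Theta(\kappa^2/\min\{d,\kappa\})$.

If $d'N\le T$, use (7) with $L=\lfloor T/(d'N)\rfloor$. Otherwise the claimed bounds are $O(n\sqrt T)$ and $O(n)$. They then follow from (7) with $d'=L=1$ and $N=T$, for which $p_k=0$.

**The terms with $\tau_0$.** Take $d'=1$ and $L=\min\{T,\lceil\Delta/(4e\omega)\rceil\}$. By (8), $p_k\le4^{-\Delta}$, and $p_k=0$ when $\omega=1$. For (b), take $N=1$. For (a), take $N=\lfloor T/L\rfloor$. Under the stated conditions, (6) holds in both cases, and (7) gives the claims.

**Part (c).** We adapt the quadratic instance of Shamir (2013). Let $\eta_0$ and all $\eta_{t,j}$ be independent with density $\cos^2(\pi\eta/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Put $a=(nT)^{-1/4}$, $\theta=a\eta_0$ and
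$$f_{t,j}(x)=\|x\|^2-2\theta x_1+\eta_{t,j}.$$
An observation at $x$ has Fisher information $4\pi^2x_1^2$ about $\theta$.

Let $\epsilon$ be the average of $\mathbb E(x_j(t)_1-\theta)^2$ over all $t$ and $j$. By the chain rule, the expected Fisher information of all $nT$ observations is at most $8\pi^2nT(\epsilon+a^2)$. The van Trees inequality (Gill and Levit, 1995) bounds the mean squared error of any estimator below by the reciprocal of the sum of this information and that of the prior. Applying it to each $x_j(t)_1$ gives
$$\epsilon\ge\frac1{\pi^2/a^2+8\pi^2nT(\epsilon+a^2)}.$$
Hence $\epsilon\ge a^2/(17\pi^2)$. The regret averaged over learners is at least $nT\epsilon=\Omega(\sqrt{nT})$.

In all three parts, averaging over the random instance yields a fixed loss sequence. ∎

## C Proof of Lemmas 3.6 and 3.7

**Lemma 3.6.** Let $c=M+GR$. The function $\gamma$ is convex and $(1/r)$-Lipschitz. On the convex set $\{\theta\ge\gamma(x)\}$, define $Z(x,\theta)=\theta f(x/\theta)+c(\theta-1)$. It is jointly convex, being a perspective plus an affine term, and it is $G$-Lipschitz in $x$.

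For $\theta'\ge\theta\ge\gamma(x)$,
$$|\theta'f(x/\theta')-\theta f(x/\theta)|\le(\theta'-\theta)(M+G\|x/\theta\|)\le c(\theta'-\theta).$$
So $Z$ is nondecreasing and $2c$-Lipschitz in $\theta$. Therefore $\tilde f(x)=\min_\theta Z(x,\theta)$ is convex, with Lipschitz constant at most $G+2c/r\le\Gamma/R$. Finally,
$$\tilde f(x)-f(x/\gamma(x))=(\gamma(x)-1)\big(f(x/\gamma(x))+c\big)\ge0,$$
with equality on $\mathcal K$. ∎

**Lemma 3.7.** Let $\mathsf T_k$ and $\mathsf U_k$ be the Chebyshev polynomials of the first and second kind. Let $N$ be the least integer with $t_N:=\mathsf T_N(1+\rho)\ge e^{2\Lambda}$. Then $N=O(\Lambda/\sqrt\rho)$ and $t_N\le4e^{2\Lambda}$. Set $K=N\lceil12\Lambda/\omega\rceil$.

To transmit a vector $y$, a learner submits the current residual $\lceil12\Lambda/\omega\rceil$ times. The sum $\tilde y$ of the outputs satisfies $\mathbb E\|\tilde y-y\|^2\le e^{-12\Lambda}\|y\|^2$. By Markov's inequality, all $nN$ transmissions below have relative error at most $e^{-5\Lambda}$, except with probability $nNe^{-2\Lambda}\le e^{-\Lambda}$.

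Let the rows of $Y^0$ be the inputs, and let $A'=A+\rho I$. Compute $Y^1=A'\tilde Y^0$ and $Y^{k+1}=2A'\tilde Y^k-Y^{k-1}$. Then
$$Y^k=\mathsf T_k(A')Y^0+\sum_{j<k}\mathsf U_{k-1-j}(A')E^j,\qquad\|E^j\|_F\le4e^{-5\Lambda}\|Y^j\|_F.$$
For $j<k\le N$, we have $\|\mathsf T_k(A')\|\le t_N$ and $\|\mathsf U_j(A')\|\le Nt_N$. By induction, the sum over $j$ has norm at most $80N^2e^{-\Lambda}\|Y^0\|_F\le\|Y^0\|_F$.

The matrix $A'$ has eigenvalue $1+\rho$ on constant vectors, and its other eigenvalues lie in $[0,1]$. Hence each row of $nY^N/t_N$ is within $2n\|Y^0\|_F/t_N\le2n^{3/2}e^{-\Lambda}<1/2$ of the required sum. Rounding recovers the sum exactly. ∎

## D Proof of Lemma A.1

We have $|Y|\le2(1+\|S_k\|\|\xi\|)$. By (4), $\|Y\|_{L^{2p}}=O(1)$ for $p\le3d\Lambda$, conditionally on earlier records. Except with negligible probability, every sample has $\|\xi\|^2\le d\Lambda$. This proves (i).

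We use the Rosenthal–Burkholder inequality of Pinelis (1994, Theorem 4.1). For martingale differences $D_j$ in a Euclidean space and $p\ge2$,
$$\Big\|\sum_jD_j\Big\|_{L^p}=O\Big(\sqrt p\,\Big\|\Big(\sum_j\mathbb E_{j-1}\|D_j\|^2\Big)^{1/2}\Big\|_{L^p}+p\,\Big\|\max_j\|D_j\|\Big\|_{L^p}\Big).$$
Suppose there are $N\le e^p$ terms, with conditional $L^2$ and $L^p$ norms at most $\sigma_2$ and $\sigma_p$. By Markov's inequality, with probability at least $1-e^{-p}$,
$$\Big\|\sum_jD_j\Big\|=O(\sqrt{pN}\,\sigma_2+p\,\sigma_p).\tag{9}$$
We apply this to the centered records. For (ii), take $p=\Lambda$, $N=m|\mathcal I|$, $\sigma_2=O(\sqrt d)$ and $\sigma_p=O(\sqrt{d\Lambda})$. Then divide by $m$ and take a union bound.

For (iii), any admissible $x$ has norm at most $1+B\sqrt{32/b}\le64$. Take an $e^{-\Lambda}$-net of $64\mathcal B^d$ with at most $e^{2d\Lambda}$ points. For a fixed net point, multiply the terms of block $j$ by the predictable indicator of $\|z_j\|\le2B$.

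For a unit vector $z$, both $Y\langle\xi,z\rangle$ and $Y(\langle\xi,z\rangle^2-1)$ have $L^2$ norm $O(1)$ and $L^p$ norm $O(p)$. So do their rounding errors, by Hoeffding's inequality. Take $p=3d\Lambda$. By (3), $mT\ge d^3\Lambda^{12}\ge p^3$. Hence (9) bounds the two sums by $O(\sqrt{pT/m})B$ and $O(\sqrt{pT/m})B^2$. These are at most $\nu B/2$ and $\nu B^2/2$.

The total failure probability over net points, ranges of blocks and $\theta$ is at most $4T^2e^{-d\Lambda}$. By (4), moving an admissible $x$ to its nearest net point changes each $z_j$ negligibly. So all indicators equal one, and by (i) and (5) the sums change negligibly. ∎

## E Proof of Lemma A.2

We omit the block index.

**Step 1: The tilts are small.** If $J=0$, they vanish. Otherwise $4\ell\le L^*$, which forces $\ell=\lfloor h\mathcal E/T'\rfloor\ge h\mathcal E/(2T)$. On the event of Lemma A.1, (2) and (5) give
$$\|v_s\|\le8J\beta L\|S\|+O\big(\beta L\Lambda^2\sqrt{d/(m\ell)}\big).$$
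The first term is $O(1/\Lambda)$ by (4). Since $\beta L/\sqrt\ell\le d\Lambda\sqrt{2T}/\mathcal E$, the second is $O(\Lambda^{-3})$ by (3).

**Step 2: The loss is linear in the tilt.** Let round $t$ lie in slot $s$. Given $U$ and the past, $\xi'$ has density $1+\frac12\operatorname{clip}\langle v_s,\cdot\rangle$ relative to the standard Gaussian. By Lemma 3.6,
$$\frac1n\mathbb Ef_t(x_i(t))\le\mathbb E\Big[\tilde f_t(\mu+S\xi)\Big(1+\frac12\operatorname{clip}\langle v_s,\xi\rangle\Big)\Big],$$
where $\xi$ is an independent standard Gaussian.

By Step 1, the event $|\langle v_s,\xi\rangle|>1$ has negligible probability. Also $\mathbb E\|v_s\|^2\le(ndT\Lambda)^{O(1)}$. By Cauchy–Schwarz, removing the clip has a negligible effect. Summing over the block bounds the left side of the lemma by
$$\mathbb E\Big[\phi(0)+\frac12\sum_s\langle v_s,g(s)\rangle\Big]+\mathrm{negl}.$$

**Step 3: The tilts earn the cross terms.** Condition on the records of earlier blocks. This fixes $\beta$ and every $g(s)$. The integer $U$ remains uniform and independent of the records of this block.

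A given dyadic interval of $2^j$ slots is selected with probability $2^{j-J}$. The set $\{0,\dots,s-1\}$ is the disjoint union of the first halves of the dyadic intervals whose second half contains $s$. Hence $v_s$ has conditional mean $-32\beta\sum_{s'<s}g(s')$, with $s'$ ranging over the lane of $s$. Each lane therefore contributes
$$-16\beta\sum_{s'<s}\langle g(s'),g(s)\rangle=-8\beta\Big\|\sum_sg(s)\Big\|^2+8\beta\sum_s\|g(s)\|^2.$$
The two lane sums add up to $g$, so their squared norms total at least $\|g\|^2/2$. By (4) and (5), the last terms of the two lanes total at most $16L_k\ell/h$. ∎

## F Proof of Lemma A.3

Define the convex surrogate $q_k(x)=\lambda^{-1}\big(\phi_k(\lambda y_k(x))-\phi_k(0)\big)$.

**Lemma F.1.** (a) For every $u\in\mathcal K$,
$$\phi_k(0)-F_k(u)+\frac{\alpha L_k}4\|u-\mu_k\|^2\le-q_k(u)+4\operatorname{tr}H_k+\mathrm{negl}.$$
(b) If $y=y_k(x)$ has norm at most $B$, then
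$$\frac\lambda4y^\top H_ky-\mathrm{negl}\le q_k(x)-\langle g_k,y\rangle\le\lambda y^\top H_ky+\mathrm{negl}.$$

Fix an epoch with threshold $W$, and write $\|x\|_P^2=x^\top Px$. Conditions (3)–(5) and Lemma A.1(ii) give
$$\nu B\le\frac{11W}{\Lambda^2},\quad\lambda B=\frac{11}\Lambda,\quad\lambda\nu\beta\le\frac1{\Lambda^3},\quad\beta\|g_k\|^2\le\frac W{\Lambda^2},\quad\beta\sum_k\|\hat g_k-g_k\|^2\le\frac W{\Lambda^2}.\tag{10}$$

Let $\Psi_k$ be $\hat\Psi_k$ with $H_j$ in place of $\hat H_j$, and let $\bar P_{k+1}=\nabla^2\Psi_k$. Both are nondecreasing in $k$. Since $\Psi_k$ is the squared norm of an affine map,
$$\Big|\sqrt{\Psi_k(x)}-\sqrt{\Psi_k(x')}\Big|\le\frac{\|x-x'\|_{\bar P_{k+1}}}{\sqrt2}\le\sqrt{\Psi_k(x)}+\sqrt{\Psi_k(x')}.\tag{11}$$

**Step 1: The matrices are accurate.** We show by induction that $\frac12\bar P_k\preceq P_k\preceq2\bar P_k$. The hypothesis gives $\|S_j^{-1}x\|^2\le2\beta\|x\|_{\bar P_{k+1}}^2$ for $j\le k$. Rescale $x$ and apply Lemma A.1(iii) with $\theta=0$ to get
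$$|x^\top(P_{k+1}-\bar P_{k+1})x|\le\tfrac12\lambda\nu\beta\|x\|_{\bar P_{k+1}}^2.$$
By (10), this completes the induction.

Next, (5) and $\lambda\sqrt\beta\le1$ give $\|\bar P_{k+1}\|\le T+T\|\bar P_{k+1}\|^{1/2}$. Hence $hI\preceq\bar P_{k+1}\preceq3T^2I$, and the test in step 3 of Algorithm 1 never fails.

**Step 2: Stability.** Let $V_k=\min_{\mathcal K}\hat\Phi_k$, so $V_0=0$. For $x\in\mathcal K$, optimality of $\mu_k$ gives
$$\hat\Phi_k(x)\ge V_{k-1}+\langle\hat g_k,y_k(x)\rangle+\tfrac12\|x-\mu_k\|_{P_{k+1}}^2.$$
By Step 1, $\|y_k(x)\|^2\le4\beta\|x-\mu_k\|_{P_{k+1}}^2$. Also $V_k\le\hat\Phi_k(\mu_k)=V_{k-1}$. It follows that
$$V_k\ge V_{k-1}-2\beta\|\hat g_k\|^2,\qquad\|\mu_{k+1}-\mu_k\|_{P_{k+1}}^2\le16\beta\|\hat g_k\|^2=O(W/\Lambda^2).\tag{12}$$

**Step 3: A region where all estimates are valid.** We show by induction that $\Psi_k(\mu_{k+1})\le2W$. This holds for $k=0$. Assume it for all indices below $k$.

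If $\Psi_k(x)\le16W$ and $j\le k$, then Step 1 and (11) at index $j-1$ give
$$\|y_j(x)\|^2\le4\beta\big(\sqrt{16W}+\sqrt{2W}\big)^2\le B^2.$$
By Lemma A.1(iii) and (10), every such $x$ satisfies
$$|\hat\Psi_k(x)-\Psi_k(x)|+\Big|\sum_{j\le k}\langle\hat g_j-g_j,y_j(x)\rangle\Big|=O(W/\Lambda).\tag{13}$$

For $k\ge2$, there was no restart after block $k-1$. Thus (13) at index $k-1$ gives $\Psi_k(\mu_k)=\Psi_{k-1}(\mu_k)\le W+O(W/\Lambda)$. For $k=1$, this quantity is zero. Now (11) and (12) imply $\Psi_k(\mu_{k+1})\le2W$.

**Step 4: Comparison with every point of $\mathcal K$.** Let $k$ be the last block of the epoch. Define
$$\Theta(x)=h\|x-o\|^2+\sum_{j\le k}q_j(x),\qquad\mathcal D=\{x\in\mathcal K:\Psi_k(x)\le16W\}.$$
By Lemma F.1(b) and (13), there is $\epsilon=O(W/\Lambda)$ such that, on $\mathcal D$,
$$\hat\Phi_k+\Psi_k-\epsilon\le\Theta\le\hat\Phi_k+7\Psi_k+\epsilon.$$
In particular, $\Theta(\mu_{k+1})\le V_k+14W+\epsilon$. At every point of $\mathcal K$ with $\Psi_k=16W$, we have $\Theta\ge V_k+16W-\epsilon$, which is larger. Since $\Theta$ is convex, its minimum over $\mathcal K$ is attained in $\mathcal D$.

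For $x\in\mathcal D$, optimality of $\mu_{k+1}$, Step 1 and (11) give
$$\hat\Phi_k(x)+\Psi_k(x)\ge V_k+\tfrac14\|x-\mu_{k+1}\|_{\bar P_{k+1}}^2+\Psi_k(x)\ge V_k+\tfrac13\Psi_k(\mu_{k+1}).$$
Bound $V_k$ using (12) and (10). For every $u\in\mathcal K$, we obtain
$$-\sum_{j\le k}q_j(u)\le h\|u-o\|^2+4\beta\sum_{j\le k}\|g_j\|^2-\tfrac13\Psi_k(\mu_{k+1})+O(W/\Lambda).\tag{14}$$

**Step 5: The cost of exploration.** By (4), (5) and Step 1,
$$\bar P_{j+1}-\bar P_j=\tfrac\lambda4S_j^{-1}H_jS_j^{-1}\preceq\bar P_j.$$
Since $z\le2\ln(1+z)$ on $[0,1]$,
$$\sum_{j\le k}\operatorname{tr}H_j\le\frac8{\lambda\beta}\sum_{j\le k}\operatorname{tr}\big(\bar P_j^{-1}(\bar P_{j+1}-\bar P_j)\big)\le\frac{16}{\lambda\beta}\ln\frac{\det\bar P_{k+1}}{\det\bar P_1}\le\frac{16W\ln(3T^2)}{\Lambda^2}.$$
This is $O(W/\Lambda)$. Combining it with (14) and Lemma F.1(a) gives
$$\sum_{j\le k}r_j(u)\le h\|u-o\|^2-\tfrac13\Psi_k(\mu_{k+1})+O(W/\Lambda).$$
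The right side is always at most $h\|u-o\|^2+W/8$. If the epoch ends in a restart, (13) improves this to $h\|u-o\|^2-W/4$.

**Step 6: Summing over epochs.** If there is one epoch, then $W=\mathcal E$ and we are done. Otherwise, the last two epochs together contribute at most $2h\|u-o\|^2$, because $W$ at most doubles.

An earlier epoch with $W=16h$ contributes at most zero, since $\|u-o\|\le2$. At most $\log_2(16T)+1$ epochs have $W<16h$, and each earlier one contributes at most $h\|u-o\|^2$. The total is at most $\frac12\Lambda h\|u-o\|^2$. ∎

## G Proof of Lemma F.1

We omit the block index. The function $\bar F(y)=F(\mu+Sy)$ is convex and $T$-Lipschitz.

**Part (a).** Let $\psi(a)=\mathbb E\bar F(a\xi)$, which is convex with $\psi(1)=\phi(0)$. Put $a_0=1/(1-2\lambda)$ and $y=y(u)$. Since $\lambda y+\xi=(1-2\lambda)a_0\xi+2\lambda(y/2)$,
$$\phi(\lambda y)\le(1-2\lambda)\psi(a_0)+2\lambda F\Big(\frac{u+\mu}2\Big).$$
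By convexity of $\psi$, the first term is at most $(1-2\lambda)\phi(0)+2\lambda\psi'(a_0)$. Strong convexity on $\mathcal K$ and Jensen's inequality $F(\mu)\le\phi(0)$ give
$$2F\Big(\frac{u+\mu}2\Big)\le F(u)+\phi(0)-\frac{\alpha L_k}4\|u-\mu\|^2.$$
Therefore
$$q(u)\le F(u)-\phi(0)-\frac{\alpha L_k}4\|u-\mu\|^2+2\psi'(a_0).$$

It remains to bound $\psi'(a_0)$. Take $g^0\in\partial\bar F(0)$, and let $\zeta(z)=\langle\nabla\bar F(z)-g^0,z\rangle$, which lies in $[0,2T\|z\|]$. Then $a\psi'(a)=\mathbb E\zeta(a\xi)$ and $\mathbb E\zeta(\xi)=\operatorname{tr}H$.

The ratio of the densities of $a_0\xi$ and $\xi$ is at most $e^{2\lambda\|z\|^2}$. This is at most $2$ when $\|z\|^2\le d\Lambda^2$, and the remaining region contributes negligibly. Hence $\psi'(a_0)\le2\operatorname{tr}H+\mathrm{negl}$.

**Part (b).** Let $\eta(w)=y^\top\nabla^2\phi(w)y$, so $0\le\eta\le T\|y\|^2$. By convexity, the second derivative of $\bar F$ in direction $y$ is a nonnegative measure. The value $\eta(w)$ is the integral of the density of $\mathcal N(w,I)$ against this measure.

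Moving the mean from $w$ to $w+\delta$ multiplies that density by $p_\delta(z)=\exp(\langle\delta,z-w\rangle-\|\delta\|^2/2)$. Pointwise,
$$p_\delta\le2+2^{1-\Lambda}p_\delta^\Lambda\le2+2^{1-\Lambda}e^{\Lambda^2\|\delta\|^2/2}p_{\Lambda\delta}.$$
Integrating shows that $\eta(w+\delta)\le2\eta(w)+\mathrm{negl}$ for all $w$ and all $\|\delta\|\le11/\Lambda$.

Since $\|\lambda y\|\le11/\Lambda$, for $\theta\in[0,1]$ we get
$$\eta(0)/2-\mathrm{negl}\le\eta(\theta\lambda y)\le2\eta(0)+\mathrm{negl}.$$
The claim now follows from Taylor's formula,
$$q(x)-\langle g,y\rangle=\lambda\int_0^1(1-\theta)\,\eta(\theta\lambda y)\,d\theta.\qquad∎$$

## H Proof of Corollaries 3.9, 3.10 and 3.11

We work in the rescaled units and take $u$ to be the best fixed decision. If the value of $\mathcal E$ chosen below exceeds $T$, the learners play $0$ and stay silent. Their regret is then at most $nT\le n\mathcal E$. So assume $\mathcal E\le T$, which implies $K\le T$.

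By Lemma A.1(i) and Lemma 3.7, the actual run agrees with the run that has exact summations, except with negligible probability. A failed summation changes neither the schedule nor the feasibility of decisions, and the regret never exceeds $2nT$. We may therefore apply Theorem 3.8.

**Convex case.** Run one phase with $T'=T$, $o=0$ and
$$h=\mathcal E=d^{3/2}\Lambda^6\sqrt{T/m}+\sqrt{2KT}+\frac{3d^2\Lambda^6KT}C.$$
Conditions (3) hold because $C\le T$. The number of communication rounds is at most $3d^2\Lambda^6KT/\mathcal E\le C$. The regret is $O(n\Lambda\mathcal E)$.

**Strongly convex case.** Set
$$\mathcal E=d^{3/2}\Lambda^6\sqrt{T/m}+\frac1\alpha\Big(8d^2\Lambda^5K+\frac{d^4\Lambda^{16}K^2T}{C^2}\Big),\qquad T_0=\Big\lceil\frac{8\Lambda\mathcal E}\alpha\Big\rceil.$$
Phase $p=0,1,\dots$ has $2^pT_0$ rounds, truncated at the horizon, and uses $h_p=2^p\mathcal E$. Let $o_0=0$, and let $o_{p+1}$ be the average of $\mu(t)$ over phase $p$. There are at most $\Lambda$ phases.

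If phase $p\ge1$ starts, then $h_p\le2^{p-1}T_0\le T$. The length $T_p'$ of each phase satisfies $T_p'/h_p\le9\Lambda/\alpha$. Hence (3) holds, and $T_p'/\sqrt{h_p\mathcal E}\le3\sqrt{\Lambda T/(\alpha\mathcal E)}$. The total number of communication rounds is therefore at most
$$d^2\Lambda^8K\sqrt{T/(\alpha\mathcal E)}\le C.$$

For each completed phase $p$, Jensen's inequality gives
$$\frac\alpha4\sum_{t\in\text{phase }p}\|u-\mu(t)\|^2\ge\frac{\alpha2^pT_0}4\|u-o_{p+1}\|^2\ge\Lambda h_{p+1}\|u-o_{p+1}\|^2.$$
So the bounds of Theorem 3.8 telescope, and the regret is $O(n\Lambda\mathcal E)$.

**Original units.** Multiply the regret by $\Gamma$, replace $\alpha$ by $\alpha R^2/\Gamma$, and use $K=O(\tau\Lambda^2)$. Taking $m=n$ gives Corollaries 3.9 and 3.10. With $m=nd^3T$, the first term of $\mathcal E$ is at most $\Lambda^6$ and is absorbed by the others. This gives Corollary 3.11. ∎
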